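\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{{\bf 1}}
\newcommand{\cY}{{\cal Y}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\begin{center}{\LARGE\bf On Lyapunov's theorem and generalized partitions\\[4pt] for a continuum of agents}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $X$ be a non-atomic standard probability space, to be divided among a set $Y$ of agents, where agent $y$ pays a price $\psi(x,y)\in\R^N$ for the point $x$. For finite $Y$, Lyapunov's theorem replaces any fractional partition by a genuine one with the same payments. For uncountable $Y$ this is false in general. We prove that it holds, exactly and for all integrable prices, whenever the fractional partition is compact as an operator, and in particular whenever it has a density. The fractional partition is then an average of its replacements. If only a part of it is compact, and this part charges almost all of $X$, the replacement is possible for all prices if and only if almost every agent has a non-atomic share. This extends the Dvoretzky--Wald--Wolfowitz theorem and Sudakov's theorem on doubly stochastic densities. For a positive continuous price we deduce which payments can be realized by a genuine partition.
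\end{abstract}
\tableofcontents

\section{Introduction}
\subsection{Beyond the semi-discrete problem}
In \cite{W}, Wolansky divides a non-atomic probability space $(X,\mu)$ among finitely many agents. Agent $i$ pays $\int_{X_i}\psi_i\,d\mu$ for the share $X_i$, and the question is which vectors of payments can occur. The answer has two parts. First, nothing is gained by allowing {\it weak} partitions, in which a point may be split between agents. This rests on Lyapunov's convexity theorem \cite{Ly} and goes back to Dvoretzky, Wald and Wolfowitz \cite{DWW}. Second, the payments of weak partitions are described by a family of dual inequalities.

This is the semi-discrete case of a Monge--Kantorovich problem, in which the set of agents is an arbitrary space $Y$. The second part of the answer extends to that setting by the minimax theorem. Our subject is the first part.

\subsubsection{Individual prices}
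A {\it weak partition} is a probability measure $\pi$ on $X\times Y$ whose marginal $\pi_X$ is $\mu$. The {\it share} of agent $y$ is the conditional law $\pi^y$ of $x$ given $y$. A {\it strong partition} is a Borel map $T:X\to Y$, identified with $\pi_T:=(\mathrm{id},T)_\#\mu$. A {\it price} is a Borel, $\pi$-integrable function $\psi:X\times Y\to\R^N$, with any finite $N$. The {\it expenditure} of $\pi$ is the $\R^N$-valued measure on $Y$ given by
\be\label{exp} m_\psi(\pi)(D):=\int_{X\times D}\psi\,d\pi\ . \ee
We look for a strong partition with the same expenditure as $\pi$:
\be\label{pur} \int_{T^{-1}(D)}\psi(x,T(x))\,d\mu=\int_{X\times D}\psi\,d\pi\qquad\text{for all Borel } D\subset Y\ . \ee

There need not be one. Let $X=[0,1]$ with Lebesgue measure, $Y=X\times\{1,2\}$ and
\be\label{easy} \psi(x,(z,i))=e^{-|x-z|^2}\ . \ee
Let $\pi$ give half of $x$ to $(x,1)$ and half to $(x,2)$. Taking $D=Y$ in (\ref{pur}) forces $T(x)=(x,i(x))$. The set $\{i=1\}$ must then fill half of every interval, which is impossible.

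\subsubsection{Subpartitions}
A {\it weak subpartition} is a positive measure $\pi$ with $\pi_X\le\mu$. A {\it strong subpartition} is a Borel map from a Borel subset of $X$ to $Y$. Expenditures are defined as before.

\subsubsection{Earlier work}
Equation (\ref{pur}) is solvable when $Y$ is finite \cite{DWW} or countable \cite{Ed}. For general $Y$, finitely many of its equalities can be met \cite{FP}. The failure of the whole system is responsible for games without pure equilibria \cite{KRS}. The usual remedy is to enlarge $X$: all weak partitions can be purified precisely when $X$ is saturated \cite{LS,Po}, which excludes every standard Borel space.

On standard spaces there are results for special prices. For $\psi=1$, Sudakov \cite{Su} proved that a doubly stochastic density is an average of measure preserving bijections. For prices independent of $y$, (\ref{pur}) is the simultaneous transport problem. It is solvable if $X$ carries a non-atomic random variable independent of $\psi$; see \cite[Proposition 1]{WZ}. The price $(1,x)$ on the line is settled by Nutz, Wang and Zhang \cite{NWZ}, and some higher dimensional cases of it by Ercan \cite[Section 11]{Er}. Scalar prices $\psi(x,y)$ appear as mass-change factors in \cite{KMP}, where optimal maps are obtained for particular data.

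\subsection{Description of main results}
We keep $X$ standard, allow all prices, and ask which weak partitions can be replaced. Call a measure $\rho$ on $X\times Y$ {\it compact} if the portions received by all coalitions,
\be\label{cpt} \{\rho(\,\cdot\times D)\ ;\ D\subset Y\ \text{Borel}\}\ , \ee
form a relatively compact set in total variation. This holds if $Y$ is countable, if $\rho$ has a density with respect to a product measure, and for many singular measures.

{\it Every compact weak partition can be replaced by a strong one, for every price.} More generally, suppose only that there is a compact $\rho\ll\pi$, however small, with $\rho_X$ equivalent to $\mu$. Then (Theorem \ref{main})
$$ \text{(\ref{pur}) is solvable for every price}\quad\Longleftrightarrow\quad\text{almost every share $\pi^y$ is non-atomic,} $$
and in this case $\pi=\int_0^1\pi_{T_t}\,dt$, where the maps $T_t$ solve (\ref{pur}).

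For subpartitions which leave a positive fraction of each point unused, the same equivalence holds with no compactness assumption (Corollary \ref{sub}). For partitions the assumption cannot simply be dropped (Proposition \ref{counter}), and we give no criterion in its absence. The method also extends Sudakov's theorem from densities to all compact couplings of non-atomic measures (Corollary \ref{birk}).

Finally we return to the question of \cite{W}, for a positive continuous price and a compact space of agents (Theorem \ref{attain}). If the dual inequalities are strict, a strong partition exists, and strong partitions have the same supremum of profit as weak ones. If one of them is an equality, the question is equivalent to a classical Monge problem for $\pm\log\psi$. Hence the weak and strong expenditures coincide when $\mu$ has a density and $\log\psi$ satisfies the twist condition (Corollary \ref{twist}).

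\subsection{Structure of the paper}
In Section \ref{weak} we show that a compact measure can absorb a uniformly small error in the $X$-marginal, up to finitely many linear conditions, without changing any payment. In Section \ref{almost} we use this to split a weak partition into almost strong ones. In Section \ref{strong} we iterate the splitting and prove the results above.

Some of the ideas are borrowed. Solving approximately and absorbing the error is a standard scheme in combinatorics \cite{RRS}. Lemma \ref{round} is a form of the random sign argument for narrow operators \cite{PR}. Lemma \ref{augment} is an analytic version of the use of short augmenting paths in measurable matching \cite{EL}. Proposition \ref{counter} is in the spirit of Losert's extreme doubly stochastic measures \cite{Lo}.

\subsection{Notations and conventions}
\begin{description}
\item{i)} $X,Y$ are standard Borel spaces and $\mu$ is a non-atomic probability measure on $X$. Sets and functions are Borel, and measures are finite.
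\item{ii)} $\sigma_X,\sigma_Y$ are the marginals of a measure $\sigma$ on $X\times Y$, and $\|\sigma\|$ is its total variation. We use (\ref{exp}) for signed measures too. Writing $m_\psi(\sigma)$ includes the assertion that $\psi$ is integrable.
\item{iii)} For a weak partition $\pi$ we put $\nu:=\pi_Y$.
\item{iv)} $\sigma\sim\pi$ means that the two measures have the same null sets.
\item{v)} $\E$ is the expectation over auxiliary random choices.
\end{description}

\section{Weak partitions}\label{weak}
\subsection{Diffuse and compact measures}
\begin{defi}
A positive measure $\rho$ on $X\times Y$ is {\em diffuse} if the conditional law of $x$ given $y$ is non-atomic for $\rho_Y$-a.e.\ $y$. It is {\em compact} if the set (\ref{cpt}) is relatively compact in total variation.
\end{defi}

\begin{lemma}\label{basic}\
\begin{description}
\item{i)} $\rho$ is diffuse iff $\rho(\{x=g(y)\})=0$ for every $g:Y\to X$.
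\item{ii)} If $\rho$ is compact and $F\in L^1(\rho)$, then $\{(g(y)F\rho)_X\ ;\ |g|\le1\}$ is relatively compact. Compactness is unchanged when $X$ and $Y$ are interchanged.
\item{iii)} Each of the two properties passes from $\rho$ to any positive $\rho'\ll\rho$.
\item{iv)} If $\rho$ is compact and $\rho_X$ is non-atomic, then $\rho$ is diffuse.
\end{description}
\end{lemma}
\begin{proof}
(i) The set of pairs $(x,y)$ for which $x$ is an atom of the conditional law at $y$ is Borel and has countable sections. By the Lusin--Novikov theorem it is covered by countably many sets $\{x=g(y)\}$. The converse is immediate.

(ii) For $F=1$, use the compactness of the closed convex hull of a compact set in a Banach space. The claim follows for finite sums of bounded products $a(x)b(y)$. These are dense in $L^1(\rho)$, and $\|(gF\rho)_X\|\le\|F\|_{L^1(\rho)}$, so it follows for all $F$. The symmetry is Schauder's theorem on adjoints, applied to the operator $g\mapsto(g\rho)_X$ from $L^\infty(\rho_Y)$ to $L^1(\rho_X)$.

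(iii) follows from (i) and (ii).

(iv) The restriction $\rho'$ of $\rho$ to $\{x=g(y)\}$ is compact, and $\rho'(\,\cdot\times g^{-1}(A))=\one_A\rho'_X$ for all $A\subset X$. If $\rho'_X\neq0$, a sequence of independent sets $A$ of half its mass contradicts compactness.
\end{proof}

Product measures are compact, hence so is every $\pi\ll\mu\otimes\lambda$. A weak partition is also compact if its conditional expectation operator $L^2(\nu)\to L^2(\mu)$ is compact. An example is the law of $(x,x+\xi)$ on a torus, where $x$ is uniform and $\xi$ is independent of $x$ with Fourier coefficients tending to zero. This law is singular when $\xi$ is uniform on a small circle in the two dimensional torus.

\begin{assumption}\label{ass}
There is a compact positive measure $\rho\ll\pi$ with $\rho_X\sim\mu$.
\end{assumption}
This depends only on the null sets of $\pi$. Replacing $\rho$ by $\rho\wedge\pi$, we may take $\rho\le\pi$.

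\subsection{Absorbing an error in the marginal}
\begin{proposition}\label{absorb}
Let $\rho\ne0$ be compact, $\rho_X\le\mu$, and let $\psi\in L^1(\rho;\R^N)$. There are a set $B\subset X$ with $\mu(B)>0$ and $\mu|_B\ll\rho_X$, a finite dimensional space $U\subset L^1(\mu|_B)$, and $C<\infty$, with the following property. If $r\in L^\infty(\mu|_B)$ and $\int_B ru\,d\mu=0$ for all $u\in U$, then there is a function $s$, vanishing outside $B\times Y$, such that
\be\label{abs} (s\rho)_X=r\mu|_B\ ,\qquad m_\psi(s\rho)=0\ ,\qquad\|s\|_\infty\le C\|r\|_\infty\ . \ee
\end{proposition}
\begin{proof}
Adding a component to $\psi$ strengthens the claim, so assume one component is $1$. Put $\beta:=\rho_Y$. We shall restrict $\rho$ several times, keeping $\mu$ and $\beta$ fixed.

{\it Step 1: removing heavy rectangles.} Given $\kappa,\delta>0$, call $A\times D$ heavy if
$$ \mu(A)\le\delta\quad\text{and}\quad\rho(A\times D)>\kappa\,(\mu(A)+\beta(D))\ . $$
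Take a maximal family of heavy rectangles $A_i\times D_i$ with the $A_i$ pairwise disjoint and the $D_i$ pairwise disjoint. It is countable. With independent random signs $e_i$, put $f=\sum e_i\one_{A_i}$ and $g=\sum e_i\one_{D_i}$. The $\mu$-densities of the measures $(g'(y)\rho)_X$, $|g'|\le1$, are bounded by $1$. By Lemma \ref{basic} they contain a finite $\eta$-net $v_1,\dots,v_n$ in $L^1(\mu)$. Since $\E|\int fv_j\,d\mu|^2\le\sum\mu(A_i)^2\le\delta$,
$$ \kappa\sum_i(\mu(A_i)+\beta(D_i))\le\sum_i\rho(A_i\times D_i)=\E\int f(x)g(y)\,d\rho\le\eta+n\sqrt\delta\ . $$
Here $\eta$ is arbitrary and $n$ does not depend on $\delta$. So for $\kappa=1/j$ we can choose $\delta=\delta_j$ with $\sum_i(\mu(A_i)+\beta(D_i))\le2^{-j-1}\|\rho\|$.

Delete from $X$ and $Y$ all the sets $A_i,D_i$ obtained for $j=1,2,\dots$, and let $\rho'$ be the restriction of $\rho$ to the remaining rectangle. Then $\rho'\neq0$. By maximality, $\rho'(A\times D)\le(\mu(A)+\beta(D))/j$ whenever $\mu(A)\le\delta_j$. Integrating over level sets, we get for all $f,g\ge0$
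\be\label{layer} \int\min(f(x),g(y))\,d\rho'\le\frac1j\left(\int f\,d\mu+\int g\,d\beta\right)\qquad\text{if }\mu(f>0)\le\delta_j\ . \ee

{\it Step 2: a non-degenerate rectangle.} Choose $M$ so that the restriction $\rho''$ of $\rho'$ to $\{|\psi|\le M\}$ is not zero. Write $\rho''=\int\rho^y\otimes\delta_y\,d\beta(y)$ with sub-probability measures $\rho^y$, and put $G(y)=\int\psi\psi^T d\rho^y$. Choose $\gamma>0$ so that
$$ Y_0:=\{y\ ;\ G(y)\ne0\ \text{and its non-zero eigenvalues are at least }\gamma\} $$
has positive $\beta$-measure. Let $\tau=\gamma/(2M^2)$ and $Y(B):=\{y\in Y_0\ ;\ \rho^y(X\setminus B)\le\tau\}$. If $y\in Y(B)$ and $p$ is in the range of $G(y)$, then $\int_B|p\cdot\psi|^2d\rho^y\ge\gamma|p|^2/2$, hence
\be\label{cond} \int_B|p\cdot\psi|\,d\rho^y\ge\frac{\gamma}{2M}|p|\ . \ee

Fix $0<c<\tau\beta(Y_0)$. Let $d_B$ be the $\mu$-density of $\rho''(\,\cdot\times Y(B))$, and set
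$$ \Phi(B):=\int_{Y_0}\big(\tau-\rho^y(X\setminus B)\big)^+d\beta-c\mu(B)\ . $$
Define $B_0=X$ and $B_{k+1}=\{x\in B_k\ ;\ d_{B_k}(x)\ge c\}$. Removing $R=B_k\setminus B_{k+1}$ lowers the integral in $\Phi$ by at most $\rho''(R\times Y(B_k))\le c\mu(R)$. So $\Phi(B_k)$ does not decrease, and $B:=\bigcap B_k$ satisfies $\Phi(B)\ge\Phi(X)>0$. Thus $\beta(Y(B))>0$, and then $\mu(B)>0$ by (\ref{cond}). Since $Y(B)=\bigcap Y(B_k)$, we have $d_B\ge c$ a.e.\ on $B$. The restriction $\lambda$ of $\rho''$ to $B\times Y(B)$ therefore satisfies
\be\label{deg} c\mu|_B\le\lambda_X\le\mu|_B\ . \ee

{\it Step 3: a closed range.} Let $W$ be the closure in $L^1(\lambda)$ of the functions $p(y)\cdot\psi(x,y)$ with $p$ bounded. Let
$$ L:L^1(\mu|_B)\to L^1(\lambda)/W $$
send $u$ to the class of $u(x)$. We claim that a bounded sequence $u_k$ with $Lu_k\to0$ is relatively compact.

Choose bounded $p_k$ with $\eps_k:=\|u_k-p_k\cdot\psi\|_{L^1(\lambda)}\to0$. We may take $p_k(y)$ in the range of $G(y)$, and zero outside $Y(B)$, since this does not change $p_k\cdot\psi$ in $L^1(\lambda)$. By (\ref{cond}), the sequence $p_k$ is bounded in $L^1(\beta)$. The function $f_k:=|u_k|\one_{\{|u_k|>t\}}$ satisfies, $\lambda$-a.e.,
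$$ f_k\le\min(f_k,M|p_k|)+|u_k-p_k\cdot\psi|\ . $$
Given $j$, we have $\mu(f_k>0)\le\delta_j$ for all $k$ once $t$ is large. Then (\ref{layer}, \ref{deg}) give $c\int f_k\,d\mu\le C_1/j+\eps_k$, with $C_1$ independent of $j$ and $k$. So the $u_k$ are uniformly integrable.

Let $p_k^t=p_k\one_{\{|p_k|\le t\}}$. Then
$$ \|u_k-p_k^t\cdot\psi\|_{L^1(\lambda)}\le\eps_k+\int_{\{|p_k|>t\}}|u_k|\,d\lambda\ . $$
As $t\to\infty$ the last term tends to zero uniformly in $k$, because $\lambda(|p_k|>t)\le\|p_k\|_{L^1(\beta)}/t$. For fixed $t$ the measures $(p_k^t\cdot\psi\,\lambda)_X$ lie in a compact set, by Lemma \ref{basic}(ii). Hence the measures $u_k\lambda_X$ form a totally bounded set, and the claim follows from (\ref{deg}).

By the claim, $U:=\ker L$ is finite dimensional and $L$ is bounded below on a closed complement of $U$. By the closed range and open mapping theorems, each $r$ annihilating $U$ equals $L^*s$ for some $s\in W^\perp\subset L^\infty(\lambda)$ with $\|s\|_\infty\le C\|r\|_\infty$. Now $L^*s=r$ says that $(s\lambda)_X=r\mu|_B$, and $s\in W^\perp$ says that $m_\psi(s\lambda)=0$. Since $\lambda$ is the restriction of $\rho$ to a subset of $B\times Y$, extending $s$ by zero gives (\ref{abs}).
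\end{proof}

\section{Almost strong partitions}\label{almost}
\subsection{Splitting a weak partition}
\begin{defi}
Let $\cY=(Y_1,\dots,Y_q)$ be a finite partition of $Y$. A weak partition $\pi$ is {\em $(\cY,\eps)$-strong} if there are disjoint $A_1,\dots,A_q\subset X$ with $\pi(\bigcup_iA_i\times Y_i)\ge1-\eps$.
\end{defi}

\begin{proposition}\label{split}
Let $\pi$ be a diffuse weak partition satisfying Assumption \ref{ass}. For every price $\psi$, every $\cY$ and every $\eps\in(0,1)$, $\pi$ is a countable convex combination of $(\cY,\eps)$-strong weak partitions $\pi_j$ with $\pi_j\sim\pi$ and $m_\psi(\pi_j)=m_\psi(\pi)$.
\end{proposition}

We need three lemmas. The first rounds $\pi$ at random, with errors in the marginals which are small in mean. The second makes these errors uniformly small. The third takes care of the prices.

\begin{lemma}\label{round}
Let $\pi$ be a diffuse weak partition, and let $\cY$ and $\eta>0$ be given. There is a random positive measure $\sigma\ll\pi$, taking finitely many values, with $\E\sigma\le2\pi$ and
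$$ \sigma_X\le\mu\ ,\qquad\sigma_Y\le\nu\ ,\qquad\|\sigma\|\ge1-\eta\ . $$
Each value of $\sigma$ is concentrated on a set $\bigcup_iA_i\times Y_i$ with disjoint $A_i$.
\end{lemma}
\begin{proof}
Let $h_i$ be the $\mu$-density of $\pi(\,\cdot\times Y_i)$, so that $\sum h_i=1$. Fix an integer $K>4q/\eta$ and put $k_i=\lfloor Kh_i\rfloor/K$. Take a refining sequence of finite partitions ${\cal Q}_n$ of $X$ which separates points, with all $k_i$ constant on the cells. Independently for each cell of ${\cal Q}_n$, put the cell into $A_i$ with probability $k_i$, and into none of these sets with the remaining probability. Let
$$ \tilde\sigma:=\sum_i h_i(x)^{-1}\one_{A_i\times Y_i}\,\pi\ . $$
Then $\tilde\sigma\le K\pi$, $\tilde\sigma_X\le\mu$, $\E\tilde\sigma\le\pi$ and $\|\E\tilde\sigma\|\ge1-q/K$.

The density $Z(y)$ of $\tilde\sigma_Y$ with respect to $\nu$ is a sum of independent terms, one for each cell $Q$, with values in $[0,K\pi^y(Q)]$. Its variance is at most $K^2\sum_Q\pi^y(Q)^2$. This tends to zero boundedly for a.e.\ $y$, because $\pi^y$ is non-atomic. Also $\int|1-\E Z|\,d\nu\le q/K<\eta/4$. So $\E\|Z-1\|_{L^1(\nu)}\le\eta/2$ for large $n$. Condition on the event $\|Z-1\|_{L^1(\nu)}\le\eta$, whose probability is at least $1/2$, and put $\sigma=\min(1,1/Z)\,\tilde\sigma$.
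\end{proof}

\begin{lemma}\label{augment}
Let $\pi$ be a weak partition and $0<\delta<1$. Suppose $\sigma\ge0$, $\sigma_X\le\mu$, $\sigma_Y\le\nu$ and $\|\sigma\|\ge1-\delta^4$. Then there is a measure $\sigma'$ with
$$ 0\le\sigma'\le\sigma+2\pi\ ,\quad\sigma'_Y=\nu\ ,\quad(1-\delta)\mu\le\sigma'_X\le(1+\delta)\mu\ ,\quad\|\sigma'-\sigma\|\le5\delta\ . $$
\end{lemma}
\begin{proof}
We first prove a one-sided statement. If $\sigma_X\le\mu$, $\sigma_Y\le\nu$, $\|\sigma\|\ge1-\eta$ and $0<\theta<1$, there is $\hat\sigma$ with
\be\label{one} 0\le\hat\sigma\le\sigma+\pi\ ,\quad\hat\sigma_Y=\nu\ ,\quad\sigma_X\le\hat\sigma_X\le(1+\theta)\mu\ ,\quad\|\hat\sigma-\sigma\|\le2\eta/\theta\ . \ee
For $b:Y\to[0,1]$ let $\bar b(x)$ be the conditional expectation of $b(y)$ given $x$ under $\pi$, and let $a=(1-\theta)\bar b$. Let $\Theta b$ be the $\nu$-density of $\nu-((1-a)\sigma)_Y$. It has values in $[0,1]$, and $\Theta$ is a contraction in $L^1(\nu)$ with constant $1-\theta$. Its fixed point $b$ satisfies $\int b\,d\nu\le\eta+(1-\theta)\int b\,d\nu$, so
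$$ \int a\,d\mu\le\int b\,d\nu\le\eta/\theta\ . $$
Put $\hat\sigma=(1-a(x))\sigma+b(y)\pi$. Then $\hat\sigma_Y=\nu$. If $\sigma_X=h\mu$, the density of $\hat\sigma_X$ is $(1-a)h+\bar b$, which lies between $h$ and $1+\theta$. This proves (\ref{one}).

Apply (\ref{one}) with $X$ and $Y$ interchanged, $\eta=\delta^4$ and $\theta=\delta^2$, and divide the result by $1+\delta^2$. We get a measure within $3\delta^2$ of $\sigma$, whose $X$-marginal is $\mu/(1+\delta^2)$ and whose $Y$-marginal is at most $\nu$. Now apply (\ref{one}) to this measure, with $\eta=\delta^2$ and $\theta=\delta$.
\end{proof}

\begin{lemma}\label{label}
Let $\pi$ be a weak partition, $\psi$ a price and $\delta>0$. There is a function $\ell$ on $X\times Y$, with countably many values, having the following property. If $0\le\sigma\ll\pi$ and $(y,\ell)$ has the same law under $\sigma$ and $\pi$, then $m_\psi(\sigma-s\pi)=m_\psi(\pi)$ for some $s$ with $|s|\le\delta$.
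\end{lemma}
\begin{proof}
For $\nu$-a.e.\ $y$ the matrix
$$ H(y):=\int\frac{\psi\psi^T}{1+|\psi|}\,d\pi^y $$
is finite, and $\psi(x,y)$ belongs to its range for $\pi^y$-a.e.\ $x$. Let $H^+$ be its pseudo-inverse. Choose $\tau:Y\to(0,1]$ with $\tau\|H^+\|\le\delta$. Divide $\R^N$ into a grid of cubes of diameter $\tau(y)$, and let $\ell(x,y)\in\mathbb Z^N$ be the index of the cube containing $\psi(x,y)$.

For $\sigma$ as in the statement, $\sigma^y\ll\pi^y$ for a.e.\ $y$, and the two measures give the same mass to each level set of $\ell$. Therefore $\psi$ is $\sigma$-integrable, and $m_\psi(\sigma)-m_\psi(\pi)=e\nu$, where $|e(y)|\le\tau(y)$ and $e(y)$ is in the range of $H(y)$. Take $s=\psi\cdot H^+e/(1+|\psi|)$.
\end{proof}

\subsection{Proof of Proposition \ref{split}}
Call a weak partition {\it good} if it is $(\cY,\eps)$-strong, is equivalent to $\pi$, and has expenditure $m_\psi(\pi)$. It suffices to construct a random good partition $\pi'$, with finitely many values, such that
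\be\label{five} \E\pi'\le5\pi\ . \ee
Indeed, we can then write $\pi=\frac1{10}\E\pi'+\frac9{10}\pi^{(1)}$. Here $\pi^{(1)}\sim\pi$ is a weak partition with the same expenditure. It satisfies the same hypotheses, so we can repeat the step. The remainder after $n$ steps has mass $(9/10)^n$.

Take $\rho\le\pi$ as in Assumption \ref{ass}. Proposition \ref{absorb} applies to the restriction of $\rho$ to $X'\times Y$, for any $X'$ of positive measure. By exhaustion, $X$ is, up to a null set, a countable disjoint union of sets $B$ as in that proposition. Keep finitely many of them, of total measure at least $1-\eps/2$, and leave $\pi$ unchanged over the rest of $X$. Expenditures are additive, so we can treat each $B\times Y$ separately, after normalization. We may thus assume $B=X$, provided we obtain $\eps/2$ in place of $\eps$.

Let $U,C$ be given by Proposition \ref{absorb}, and let $u_1,\dots,u_d$ be a basis of $U$. Put
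$$ \psi^+:=(\psi,u_1(x),\dots,u_d(x))\ ,\qquad\theta:=\eps/4\ ,\qquad\delta:=\frac{\theta}{6+4C}\ . $$
Let $\ell$ be given by Lemma \ref{label} for $\psi^+$ and $\delta$. Regard the pairs $(y,\ell)$ as agents, through the injection $(x,y)\mapsto(x,y,\ell(x,y))$. Since $\ell$ has countably many values, $\pi$ remains diffuse. Apply Lemma \ref{round} with $\eta=\delta^4$ to these agents, grouped by the cell of $\cY$ containing $y$. Apply Lemma \ref{augment} to each value of the resulting $\sigma$. We obtain $\sigma'\ll\pi$ under which $(y,\ell)$ has the same law as under $\pi$.

By Lemma \ref{label} there is $s_1$ with $|s_1|\le\delta$ and $m_{\psi^+}(\sigma'-s_1\pi)=m_{\psi^+}(\pi)$. The $X$-marginal of $\sigma'-s_1\pi$ is $(1+r)\mu$ with $|r|\le2\delta$. The last $d$ components of $\psi^+$ give $\int ru_i\,d\mu=0$. So Proposition \ref{absorb} provides $s_2$ with $|s_2|\le2C\delta$, $(s_2\rho)_X=r\mu$ and $m_\psi(s_2\rho)=0$. Set
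$$ \pi':=(1-\theta)(\sigma'-s_1\pi-s_2\rho)+\theta\pi\ . $$
Then $\pi'_X=\mu$ and $m_\psi(\pi')=m_\psi(\pi)$. Since $(1+2C)\delta\le\theta/2$,
$$ (1-\theta)\sigma'+\frac\theta2\pi\ \le\ \pi'\ \le\ \sigma+3\pi\ . $$
So $\pi'$ is positive, is equivalent to $\pi$, and satisfies (\ref{five}). The set $\bigcup A_i\times Y_i$ which carries $\sigma$ has $\pi'$-measure at least $(1-\theta)(1-6\delta)\ge1-\eps/2$. \hfill$\Box$

\section{Strong (sub)partitions}\label{strong}
\subsection{From weak to strong}
\begin{theorem}\label{main}
Let $\pi$ be a weak partition satisfying Assumption \ref{ass}. The following are equivalent.
\begin{description}
\item{i)} $\pi$ is diffuse.
\item{ii)} For every price $\psi$ there is a strong partition $T$ with $m_\psi(\pi_T)=m_\psi(\pi)$.
\item{iii)} For every price $\psi$ there is a Borel map $(t,x)\mapsto T_t(x)$ from $[0,1]\times X$ to $Y$ such that
$$ \pi=\int_0^1\pi_{T_t}\,dt\qquad\text{and}\qquad m_\psi(\pi_{T_t})=m_\psi(\pi)\ \text{ for a.e. }t\ . $$
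\end{description}
In particular, (ii) and (iii) hold for every compact weak partition.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(iii). Let $\cY_k$ be a refining sequence of finite partitions of $Y$ which separates points. Apply Proposition \ref{split} to $\pi$, then to each of the resulting partitions, and so on. The hypotheses persist because the null sets do not change. For each word $v\in\mathbb N^k$ we obtain a weight $w_v\ge0$ and a $(\cY_k,2^{-k})$-strong weak partition $\pi_v$, with
$$ w_\emptyset\pi_\emptyset=\pi\ ,\qquad w_v\pi_v=\sum_jw_{vj}\pi_{vj}\ ,\qquad m_\psi(\pi_v)=m_\psi(\pi)\ . $$
By Kolmogorov's extension theorem there is a random triple $(\omega,x,y)\in\mathbb N^{\mathbb N}\times X\times Y$ such that $\omega$ begins with $v$ with probability $w_v$, and on this event $(x,y)$ has the conditional law $\pi_v$.

The law of $(x,y)$ is $\pi$. The point $x$ is independent of $\omega$, since all $\pi_v$ have the $X$-marginal $\mu$. For every $n\ge k$, the cell of $\cY_k$ containing $y$ can be predicted from $(\omega,x)$ with probability of error at most $2^{-n}$. Hence $y=T_\omega(x)$ almost surely, for a jointly Borel map $T$. So the conditional law of $(x,y)$ given $\omega$ is $\pi_{T_\omega}$.

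For $D\subset Y$, the conditional expectation of $\psi(x,y)\one_D(y)$ given any initial segment of $\omega$ is the constant $m_\psi(\pi)(D)$. The same is therefore true given $\omega$. Letting $D$ run over a countable generating algebra, we get $m_\psi(\pi_{T_\omega})=m_\psi(\pi)$ almost surely. Finally, realize the law of $\omega$ as a Borel image of Lebesgue measure on $[0,1]$.

(iii)$\Rightarrow$(ii) is clear.

(ii)$\Rightarrow$(i). Let $\Gamma=\{x=g(y)\}$ and write $(\one_\Gamma\pi)_X=h\mu$. The measure $\rho$ of Assumption \ref{ass} does not charge $\Gamma$, by Lemma \ref{basic}(iv). Hence $h<1$ a.e. Take $T$ for the price $\one_\Gamma$, and let $A=\{x\ ;\ g(T(x))=x\}$. Then $T_\#(\mu|_A)=(\one_\Gamma\pi)_Y$. Pushing both sides forward by $g$ gives $\one_A=h$ a.e. So $h=0$, and $\pi(\Gamma)=0$.

A compact weak partition satisfies Assumption \ref{ass} with $\rho=\pi$, and it is diffuse by Lemma \ref{basic}(iv).
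\end{proof}

\begin{cor}\label{sub}
Let $\pi$ be a weak subpartition with $d\pi_X/d\mu<1$ a.e. Then $\pi$ is diffuse if and only if, for every price, some strong subpartition has the same expenditure as $\pi$.
\end{cor}
\begin{proof}
Add an agent $*$ whose prices are zero, and add to $\pi$ the measure $(\mu-\pi_X)\otimes\delta_*$. This measure is compact and diffuse, and its $X$-marginal is equivalent to $\mu$. If $\pi$ is diffuse, apply Theorem \ref{main} and discard the share of $*$. The converse is the proof of (ii)$\Rightarrow$(i), with $\Gamma\subset X\times Y$.
\end{proof}

The next statement is the form of the Dvoretzky--Wald--Wolfowitz theorem used for decision rules and for strategies in games.

\begin{cor}
Let $\mu_1,\dots,\mu_N$ be non-atomic probability measures on $X$. Let $K$ be a Markov kernel from $X$ to $Y$, with all $K(x,\cdot)$ absolutely continuous with respect to one measure. Let $\Gamma\subset X\times Y$ satisfy $K(x,\{y\,;(x,y)\in\Gamma\})=1$ for all $x$. Then there is a single map $T$ such that, for every $i$,
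$$ T_\#\mu_i=\int K(x,\cdot)\,d\mu_i(x)\qquad\text{and}\qquad(x,T(x))\in\Gamma\quad\mu_i\text{-a.e.} $$
\end{cor}
\begin{proof}
Let $\mu$ be the average of the $\mu_i$. Apply Theorem \ref{main} to the compact partition $\mu(dx)K(x,dy)$ and the price $(d\mu_1/d\mu,\dots,d\mu_N/d\mu,\one_\Gamma)$.
\end{proof}

\begin{cor}\label{birk}
Let $\pi$ be a compact coupling of two non-atomic probability measures $\mu,\nu$. Then $\pi=\int_0^1\pi_{T_t}\,dt$, where a.e.\ $T_t$ is an isomorphism, modulo null sets, of $(X,\mu)$ onto $(Y,\nu)$. The same holds if $\pi$ and its transpose are both diffuse and both satisfy Assumption \ref{ass}.
\end{cor}
\begin{proof}
The first case is contained in the second, by Lemma \ref{basic}. In the proof of Theorem \ref{main} take $\psi=1$, and interchange $X$ and $Y$ at every second splitting. Every $\pi_v$ has the marginals $\mu,\nu$. Almost surely $y$ is a function of $(\omega,x)$ and $x$ is a function of $(\omega,y)$. So a.e.\ $T_\omega$ is an isomorphism.
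\end{proof}
The case $\pi\ll\mu\otimes\nu$ is Sudakov's theorem \cite{Su}.

\subsection{Diffuse partitions which cannot be replaced}
\begin{proposition}\label{counter}
There are a set $X\subset[0,1]^2$ of positive area, with $\mu$ the normalized area, and a diffuse weak partition of $X$ for which (\ref{pur}) has no solution for some bounded scalar price.
\end{proposition}
\begin{proof}
Let $S\subset[0,1]^2$ be a Cantor set of area greater than $1/2$. List its relatively clopen subsets as $S_1,S_2,\dots$, each infinitely often. Choose $f_k\in C_c^\infty(\R^2)$ equal to $\one_{S_k}$ on $S$. Put $a_0=1$, and choose $a_k>0$ so that $a_{k-1}/a_k$ is an integer not less than $2^{k+3}$, and $a_k\|f_k\|_{C^k}\le2^{-k-1}$. Then $F=\sum_{k\ge1}a_kf_k$ is smooth, and $x\mapsto(x_1+F(x),x_2)$ is a diffeomorphism of the plane.

Let $r_k(z)\in[0,a_{k-1})$ be the remainder of $z$ modulo $a_{k-1}$, and set
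$$ X:=\{x\in S\ ;\ r_k(x_1)\le a_{k-1}-2a_k\ \text{ for all }k\ge1\}\ . $$
At most $1/4$ has been removed from the area of $S$. On $X$, the sum $\sum_{j<k}a_jf_j$ is a multiple of $a_{k-1}$, and $0\le\sum_{j\ge k}a_jf_j<2a_k$. Hence, uniformly on $X$,
\be\label{read} \frac{r_k(x_1+F(x))-r_k(x_1)}{a_k}=\one_{S_k}(x)+O(2^{-k})\ . \ee

Let $Y=\R\times\{0,1\}$, $T_0(x)=(x_1,0)$, $T_1(x)=(x_1+F(x),1)$ and $\pi=\frac12(\pi_{T_0}+\pi_{T_1})$. By Fubini's theorem and a change of variables, $\pi$ is diffuse. Let the price be the indicator of the union of the two graphs. If $T$ solves (\ref{pur}), then $T(x)\in\{T_0(x),T_1(x)\}$ a.e. With $h=\one_{\{T=T_0\}}-\frac12$, the images of $h\mu$ under both $x_1$ and $x_1+F$ vanish. Integrating (\ref{read}) against $h\mu$ gives $\int_{S_k\cap X}h\,d\mu=O(2^{-k})$. So $h\mu$ vanishes on every clopen subset of $S$, and $h=0$ a.e. But $|h|=1/2$.
\end{proof}

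\subsection{Back to Monge}
Now let $X,Y$ be compact metric spaces, and let $\mu$ have full support. Let the price $\psi>0$ and the profit $\phi$ be continuous real functions on $X\times Y$. We ask whether a given positive measure $m$ on $Y$ is the expenditure of a strong partition. Agents outside the support of $m$ receive nothing, so we assume that this support is $Y$.

Following \cite{W}, define for $p\in C(Y)$
$$ \xi_\phi(x,p):=\max_{y\in Y}\,[\phi(x,y)+p(y)\psi(x,y)]\ ,\qquad\Xi_\phi(p):=\int_X\xi_\phi(x,p)\,d\mu\ , $$
and write $u_p:=\xi_0(\cdot,p)$. The weak partitions form a weakly compact convex set, so the minimax theorem gives
\be\label{dual} \Xi^*_\phi(m):=\inf_{p}\left[\Xi_\phi(p)-\int p\,dm\right]=\max\left\{\int\phi\,d\pi\ ;\ \pi_X=\mu,\ m_\psi(\pi)=m\right\}\ , \ee
with $\max\emptyset=-\infty$. In particular, $m$ is the expenditure of a weak partition iff
\be\label{ineq} \int p\,dm\le\Xi_0(p)\qquad\text{for all }p\in C(Y)\ . \ee

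\begin{theorem}\label{attain}
Suppose (\ref{ineq}) holds.
\begin{description}
\item{i)} If (\ref{ineq}) is strict for all $p\neq0$, then $m$ is the expenditure of a strong partition. For every continuous $\phi$, the supremum of $\int\phi(x,T(x))\,d\mu$ over these strong partitions is $\Xi^*_\phi(m)$.
\item{ii)} If equality holds for some $p\ne0$, then $p$ and $u_p$ have no zeros and have a common sign $\varsigma\in\{-1,1\}$. The strong partitions with expenditure $m$ are exactly the maps which transport $|u_p|\mu$ to $|p|m$ and maximize the integral of $\varsigma\log\psi$ among all couplings of these measures.
\end{description}
\end{theorem}
\begin{proof}
(i) Put $\hat p(y)=\min_xu_p(x)/\psi(x,y)$. Then $\hat p\ge p$ and $u_{\hat p}=u_p$. The functions $\hat p$ with $\|u_p\|_\infty=1$ are bounded and equicontinuous, and their closure does not contain $0$. By compactness and homogeneity there is $\kappa>0$ with
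$$ \Xi_0(p)-\int p\,dm\ \ge\ \Xi_0(\hat p)-\int\hat p\,dm\ \ge\ \kappa\|u_p\|_\infty\qquad\text{for all }p\ . $$
Let $J(p)=\Xi_\phi(p)-\int p\,dm$. Since $|\xi_\phi-u_p|\le\|\phi\|_\infty$, we have $\kappa\|u_p\|_\infty\le J(p)+\|\phi\|_\infty$.

Let $0<\eta<\kappa$. Divide $X$, up to a null set, into finitely many cells $Q$ of positive measure. Let $\tilde\phi,\tilde\psi$ be the averages of $\phi,\psi$ in $x$ over the cells. Take the cells so small that $|\tilde\phi-\phi|\le\eta$ and $|\tilde\psi-\psi|\le\eta\psi$. At a point $y$ where the maximum defining $\xi_\phi(x,p)$ is attained, $|p\psi|\le\|u_p\|_\infty+2\|\phi\|_\infty$. So the functional $\tilde J$ of the averaged data satisfies
$$ \tilde J(p)\ge J(p)-\eta\,(1+\|u_p\|_\infty+2\|\phi\|_\infty)\ge(1-\eta/\kappa)J(p)-C\eta\ge\Xi^*_\phi(m)-C'\eta\ , $$
with $C,C'$ independent of $p$ and $\eta$.

Apply (\ref{dual}) on the finite space of cells. It yields probability measures $K_Q$ on $Y$ such that $\pi=\sum_Q\mu|_Q\otimes K_Q$ has expenditure $m$ and profit at least $\Xi^*_\phi(m)-C'\eta$. This $\pi$ is compact. Theorem \ref{main}, for the price $(\psi,\phi)$, gives a strong partition with the same expenditure and the same profit. Let $\eta\to0$.

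(ii) A weak partition $\pi$ with expenditure $m$ satisfies $\int(u_p-p\psi)\,d\pi=0$. So it is concentrated on the closed set $\Gamma=\{u_p(x)=p(y)\psi(x,y)\}$, and $\Gamma$ projects onto $Y$. If $\max p>0$, then $u_p>0$ everywhere, and hence $p>0$ everywhere. If $\max p=0$, then $u_p=0$ and $p=0$, which is excluded. Otherwise $p$ and $u_p$ are both negative. In both remaining cases
$$ \varsigma\log\psi(x,y)\le\varsigma\log|u_p(x)|-\varsigma\log|p(y)|\ , $$
with equality exactly on $\Gamma$. The measure $|u_p|\pi=|p|\psi\pi$ couples $|u_p|\mu$ with $|p|m$ and is concentrated on $\Gamma$. So the optimal couplings are exactly those concentrated on $\Gamma$. Conversely, dividing such a coupling by $|u_p|$ gives a weak partition with expenditure $m$. Both operations preserve graphs.
\end{proof}

Example (\ref{easy}) falls under case (ii), with $p=1$, so a strong partition can fail to exist there. In \cite{W} the boundary case is handled by requiring that the ratios $\psi_i/\psi_j$ have null level sets. For a continuum of agents this role is played by the twist condition.

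\begin{cor}\label{twist}
Let $X\subset\R^d$ and let $\mu$ be absolutely continuous. Suppose $\psi>0$ and $\nabla_x\psi$ are continuous on $\Omega\times Y$ for an open set $\Omega\supset X$, and $y\mapsto\nabla_x\log\psi(x,y)$ is injective for every $x$. Then $m$ is the expenditure of a strong partition if and only if (\ref{ineq}) holds.
\end{cor}
\begin{proof}
Only case (ii) needs an argument. The function $u_p$ is defined and locally Lipschitz on $\Omega$, so it is differentiable $\mu$-a.e. At such a point $x$, $(x,y)\in\Gamma$ implies $\nabla\log|u_p(x)|=\nabla_x\log\psi(x,y)$, which determines $y$. Hence the weak partition with expenditure $m$ is unique and strong.
\end{proof}

\end{document}
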